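# Oracle Lower Bounds for Subspace Search in Base Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search in a base polyhedron on $n$ elements is the one-dimensional case of linear optimization under $p$ side constraints, which leave $k=n-1-p$ dimensions. This paper shows that, for $p,k\ge 1$, finding the exact optimal value takes $\Omega(pk\log(2+k/p))$ function evaluations in the worst case. The bound holds for randomized algorithms, and already for cut functions of undirected networks with integer capacities of unrestricted size. For $k\ge 2$ it remains valid when a whole line search, returning the step length and the tight sets, counts as one call. It is tight for every fixed $p$, where it gives $\Theta(n\log n)$. On these cut functions it is also tight when $p$ and $k$ are both proportional to $n$, where it gives $\Theta(n^2)$.

## 1 Introduction

Consider a set $V$ of $n$ elements and a submodular function $f:2^V\to\mathbf R$ with $f(\emptyset)=0$, given by an oracle. Write $x(X)=\sum_{v\in X}x(v)$. The polyhedra associated with $f$ are

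$$\mathbf P(f)=\{x\in\mathbf R^V\mid x(X)\le f(X)\ (\forall X\subseteq V)\},\qquad \mathbf B(f)=\{x\in \mathbf P(f)\mid x(V)=f(V)\}.$$

A *line search* asks for $t^*=\max\{t\mid x_0+ta\in\mathbf P(f)\}$, given $x_0\in\mathbf P(f)$ and a direction $a$. Nagano [17] obtained the first strongly polynomial algorithm for it by running a fully combinatorial minimization algorithm [14] inside Megiddo's parametric search [16]. Goemans, Gupta and Jaillet [9] later showed that the Newton method takes only $\mathrm O(n^2)$ minimizations. See [4, 11] for further algorithms.

Nagano observes that line search in $\mathbf B(f)$ is the one-dimensional case of a problem of Hartvigsen [12, 13], who solved it in strongly polynomial time for a fixed number of side constraints. We ask what it costs to pass from a line to a subspace, and how much an algorithm for lines can help. Put $H=\{x\in\mathbf R^V\mid x(V)=0\}$.

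**Problem Subspace Search in Base Polyhedra (SSBP)**

*Instance:* A submodular function $f$, a point $x_0\in\mathbf B(f)$, a vector $w\in\mathbf R^V$, and a matrix $A\in\mathbf R^{p\times V}$ with $AH=\mathbf R^p$.

*Task:* Find $w^*=\max\{w\cdot x\mid x\in\mathbf B(f),\ Ax=Ax_0\}$.

The search takes place in an affine space of dimension $k=n-1-p$. For $p=0$ the greedy algorithm [6] solves the problem with $n-1$ evaluations, and for $k=1$ one line search solves it. We assume $p,k\ge1$ from now on.

Our result is as follows. Suppose that an algorithm makes at most $q$ calls and finds $w^*$ with probability at least $\rho>0$ on every instance. If each call evaluates $f$ or minimizes $f-x$ for a chosen vector $x$, put $K=k$. If $k\ge 2$ and calls may also be line searches, put $K=k-1$. A minimization or line search returns its optimal value and its minimizers or tight sets. Then

$$q\ \ge\ \max\left\{\frac{\rho}{2}\,(p+2)K,\ \ \frac{\rho}{4}\,pK\left\lfloor\log_2\frac{\rho K}{2p}\right\rfloor\right\}. \tag{1}$$

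Computation between calls is unrestricted. The hard functions are cut functions of undirected networks. Three cases deserve mention.

- Search in a plane takes at least $(n-1)/2$ calls deterministically, even though search on a line takes one. For $2\le k\le n/2$ the bound is $\Omega(kn)$.
- For fixed $p$, the number of evaluations needed is $\Theta(n\log n)$. Thus the logarithmic factor that a search for one Lagrange multiplier adds to the greedy algorithm cannot be removed.
- For $p=\lfloor n/2\rfloor-1$, a deterministic algorithm needs at least $n^2/8$ evaluations, whereas $\binom n2$ evaluations determine the whole network. The order of magnitude stays the same if line searches have unit cost.

The closest earlier lower bounds concern submodular function minimization. Graur, Pollner, Ramaswamy and Weinberg [10] proved a bound of $2n$, and a bound of $\binom n2$ for the variant that excludes $\emptyset$ and $V$. Chakrabarty, Graur, Jiang and Sidford [2] proved $\Omega(n\log n)$ for deterministic algorithms, which [7] lists as the best known. Vempala [18] proves $\Omega(n^2/\log^2n)$ for linear optimization over general convex bodies with a membership oracle, and discusses a related bound of Kerger for convex functions. The bounds of [5] for matroids with a linear constraint concern integral solutions. For Problem SSBP we know of no earlier superlinear bound with $p$ fixed, and no quadratic bound for any $p$.

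Two ingredients of our proof have precedents. Perturbing capacities orthogonally to the queried cuts is the cut dimension argument of [10], and functions built on rapidly decreasing scales appear in [2, 9]. We add two observations. Generic side constraints conceal each scale until about $k$ independent linear functionals of the preceding scales are known. Moreover, passing to the next scale loses half of this knowledge on average.

Our bounds are in terms of $p$ and $k$, and the hard instances involve very large integers. They therefore do not exclude better bounds for data of small bit length. For $k=1$, inequality (1) is only linear in $n$, so it does not determine the complexity of line search itself.

Section 2 describes the oracle model. Section 3 gives the upper bounds, which use standard tools. Section 4 proves (1).

## 2 Preliminaries

We write $\chi_v$ for the unit vector of $v\in V$ and $\mathbf 1$ for the all-one vector. Let $(V,E)$ be a directed graph, possibly with parallel arcs. For $c\in\mathbf R_+^E$, let $f_c(X)$ be the total capacity of the arcs with exactly one end in $X$. Thus $f_c$ is the cut function of an undirected network, and the orientation only fixes signs. For $y\in\mathbf R^V$ and $\varphi\in\mathbf R^E$, put

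$$\nabla y(e)=y(u)-y(v)\quad(e=(u,v)),\qquad \partial\varphi=\sum_{e=(u,v)\in E}\varphi(e)(\chi_u-\chi_v).$$

Then $y\cdot\partial\varphi=\nabla y\cdot\varphi$. We need the following elementary part of the correspondence between bases and flows [8].

**Lemma 2.1** *Suppose that $|\varphi(e)|\le c(e)$ and $\varphi(e)\nabla y(e)=c(e)|\nabla y(e)|$ for all $e\in E$. Then $\partial\varphi$ maximizes $y\cdot x$ over $x\in\mathbf B(f_c)$.*

**Proof** The number $\partial\varphi(X)$ is a signed sum of $\varphi$ over the cut of $X$, so $\partial\varphi\in\mathbf B(f_c)$. Let $x\in\mathbf B(f_c)$ and $X_\tau=\{v\mid y(v)>\tau\}$. Since $x(V)=0$,

$$y\cdot x=\int_{\mathbf R}x(X_\tau)\,d\tau\le\int_{\mathbf R}f_c(X_\tau)\,d\tau=\sum_e c(e)|\nabla y(e)|=y\cdot\partial\varphi. \qquad\square$$

We next define one model that covers all the subroutines considered here. Let $M$ and $h$ be positive integers. A *form* is an expression $\ell=\sum_{X\subseteq V}\mu(X)f(X)$ with integer coefficients $|\mu(X)|\le M$. An *$(M,h)$-algorithm* knows $A$, $w$ and $x_0$, and has access to $f$ through two operations.

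- A *reading* returns the value of a form.
- A *test of order $h$* returns the sign ($+$, $0$ or $-$) of $\alpha_0+\alpha_1\ell_1+\dots+\alpha_h\ell_h$, where the $\alpha_i$ are real numbers and the $\ell_i$ are forms.

The algorithm performs at most $M$ operations. Each operation, and the output, may depend arbitrarily on the data and on earlier answers. A randomized algorithm is a probability distribution over deterministic ones. We count only the readings, and our bounds do not depend on $M$.

**Lemma 2.2** *Each of the following calls can be simulated with a number of tests, and with coefficients, bounded in terms of $n$.*

*(a) Minimizing $f-x$, with the minimum and all minimizers returned, takes one reading and tests of order 1.*

*(b) A line search from $x$ in direction $a$, with $t^*$ and all tight sets at $x+t^*a$ returned, takes one reading and tests of order 2.*

*(c) Finding some optimal point of an instance of Problem SSBP of dimension $m\ge1$, with the same $f$, takes $m$ readings and tests of order $m+1$.*

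**Proof** (a) Comparing $f(X)-x(X)$ with $f(Y)-x(Y)$ is a test on the single form $f(X)-f(Y)$. Find the minimizers in this way and read $f$ at one of them.

(b) Tests of order 1 check that $x\in\mathbf P(f)$. Tests of order 2 find a set $X$ minimizing $(f(X)-x(X))/a(X)$ subject to $a(X)>0$. Reading $f(X)$ gives $t^*$, and tests of order 1 then give the tight sets.

(c) This is a feasible linear program in $m$ variables with a bounded feasible region, and $f$ occurs only in its right-hand sides. Some basis of $m$ inequalities is both primal and dual feasible. Dual feasibility does not involve $f$. Primal feasibility is a list of linear inequalities, each in $m+1$ values of $f$. Find such a basis by tests and read its $m$ values. □

The argument for (a) applies to any fully combinatorial procedure whose number of steps is bounded in terms of $n$. Every number in such a procedure is a known real number plus a form, so only the numbers it returns cost readings.

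## 3 The Lagrangian method for Problem SSBP

We first record the upper bounds with which (1) is to be compared. The method is Lagrangian relaxation with cuts through centerpoints; see [1] for this use of centerpoints.

For $\lambda\in\mathbf R^p$, put $y_\lambda=w+A^\top\lambda$ and

$$F(\lambda)=\max\{y_\lambda\cdot x\mid x\in\mathbf B(f)\}-\lambda\cdot Ax_0 .$$

Linear programming duality gives $w^*=\min F$. Since $f(V)=x_0(V)$ is known, the greedy algorithm finds a maximizer $x$ with $n-1$ evaluations. It thereby gives $F(\lambda)$ and the subgradient $A(x-x_0)$.

The greedy solution depends only on the order of the components of $y_\lambda$. Hence $F$ is affine on each closed cell of the arrangement of hyperplanes $y_\lambda(u)=y_\lambda(v)$, taken over the pairs with $A(\chi_u-\chi_v)\ne0$. Their normals span $AH=\mathbf R^p$, so every cell is pointed, and $F$ attains its minimum at a vertex. There are at most $n^{2p}$ vertices, and they do not depend on $f$.

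By the centerpoint theorem [15, §1.4], every finite nonempty set $S\subseteq\mathbf R^p$ has a *centerpoint*: a point such that every closed halfspace containing it contains at least $|S|/(p+1)$ points of $S$.

**The Lagrangian method**

*Step 0:* Let $S$ be the set of vertices of the arrangement.

*Step 1:* At a centerpoint $\lambda$ of $S$, compute $F(\lambda)$ and a subgradient $g$. Delete from $S$ all $\lambda'$ with $g\cdot(\lambda'-\lambda)\ge0$.

*Step 2:* If $S\neq\emptyset$, go to Step 1. Otherwise return the least value of $F$ computed.

**Theorem 3.1** *Problem SSBP can be solved deterministically with $\mathrm O(p^2n\log n)$ evaluations. For cut functions of undirected networks, $\binom n2$ evaluations also suffice.*

**Proof** A point $\lambda'$ deleted in Step 1 satisfies $F(\lambda')\ge F(\lambda)$. A minimizing vertex is eventually deleted, so the output is $w^*$. Each round multiplies $|S|$ by at most $1-1/(p+1)$, so there are at most $2p(p+1)\ln n+1$ rounds.

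For a cut function, fix $v_0\in V$ and evaluate all singletons and pairs in $V\setminus\{v_0\}$. The capacity between two such vertices $u,v$ is $(f(\{u\})+f(\{v\})-f(\{u,v\}))/2$. The capacities at $v_0$ then follow from the singleton values. □

## 4 A lower bound

### Framework

In our instances an optimal point is the boundary of a flow whose directions are determined by a hidden string $\sigma$ of $L$ bits. The arcs are divided into layers, and each layer has much smaller capacities than the one before. The function $f$ is independent of $\sigma$, so the algorithm can learn $\sigma$ only through $Ax_0$. To see the next bit there, it must first cancel the contribution of the earlier layers.

A *scheme of length $L$ and defect $\kappa$* consists of the following data:

- two vertices $r,s\in V$, and disjoint nonempty sets $U_1,\dots,U_p\subseteq V\setminus\{r,s\}$, whose characteristic vectors are the rows of a matrix $A_0$;
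- a vector $w_0\in\mathbf R^V$;
- an arc set $E$ partitioned into *layers* $E_0,\dots,E_L$, where $E_0=\{(r,v),(v,s)\mid v\in V\setminus\{r,s\}\}$;
- for each $\sigma\in\{0,1\}^L$, a sign vector $\theta_\sigma\in\{1,-1,0\}^E$ that equals $1$ on $E_0$.

These data must satisfy three conditions.

**(S1)** On $E_j$, the vector $\theta_\sigma$ depends only on the first $j$ bits of $\sigma$. For a string $\nu$ of length $j$, we may therefore speak of $\theta_\nu$ on $E_0\cup\dots\cup E_j$.

**(S2)** Let $\nu$ have length $j<L$. Take the arcs of $E_0\cup\dots\cup E_j$ with $\theta_\nu(e)=0$ and the arcs of $E_{j+1}$ with $\theta_{\nu0}(e)\ne\theta_{\nu1}(e)$. The undirected graph they form on $V$ has at most $\kappa+1$ components.

**(S3)** For every $(A,w)$ close enough to $(A_0,w_0)$ and every $\sigma$, there is a vector $y=w+A^\top\lambda$ with $\theta_\sigma(e)\nabla y(e)=|\nabla y(e)|$ for all $e\in E$.

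### Two schemes

**Lemma 4.1** *There is a scheme of length $p$ and defect $0$.*

**Proof** Choose distinct vertices $r,s,u_1,\dots,u_p$. Put $U_j=\{u_j\}$, $w_0=\chi_r-\chi_s$ and

$$E_j=\{(u_j,v)\mid v\in V\setminus\{u_1,\dots,u_j\}\}\qquad(1\le j\le p).$$

If $\sigma_j=1$, give the arc $(u_j,r)$ of $E_j$ the sign $0$ and the other arcs of $E_j$ the sign $1$. If $\sigma_j=0$, give the arc $(u_j,s)$ of $E_j$ the sign $0$ and the others the sign $-1$. Condition (S1) is immediate.

Changing bit $j+1$ changes every sign in $E_{j+1}$, and this layer connects $V\setminus\{u_1,\dots,u_j\}$. Each of $u_1,\dots,u_j$ is joined to $r$ or $s$ by an arc of sign $0$. So (S2) holds with $\kappa=0$.

For (S3), impose $y(u_j)=y(r)$ when $\sigma_j=1$ and $y(u_j)=y(s)$ when $\sigma_j=0$. These are $p$ linear equations in $\lambda$, and at $A=A_0$ their matrix is the identity. For $(A,w)$ near $(A_0,w_0)$, the solution has $y(r)$ near $1$, $y(s)$ near $-1$, and $y(v)$ near $0$ for $v\notin\{r,s,u_1,\dots,u_p\}$. Thus $y(r)=\max y$ and $y(s)=\min y$, which gives all the required signs. □

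**Lemma 4.2** *If $b\ge1$ is an integer with $p2^b\le k/2$, there is a scheme of length $pb$ and defect $p2^b$.*

**Proof** Take $U_i=\{u_{i,l}\mid 1\le l<2^b\}$ for $i=1,\dots,p$. Let $Q$ be the set of the remaining vertices other than $r$ and $s$. Then $|Q|=n-2-p(2^b-1)\ge1$. Put

$$w_0(r)=2^b,\qquad w_0(s)=-2^b,\qquad w_0(u_{i,l})=-l,\qquad w_0(v)=0\quad(v\in Q).$$

Read $\sigma$ as the $b$-digit binary expansions of $p$ integers $\beta_1,\dots,\beta_p$, with the most significant digit first. Each $l$ is an odd multiple of $2^{b-g}$ for a unique $g\in\{1,\dots,b\}$. Put the arcs $(u_{i,l},v)$, $v\in Q$, in layer $(i-1)b+g$. Give them the sign $1$ if $\beta_i\ge l$ and the sign $-1$ otherwise. Whether $\beta_i\ge l$ depends only on the first $g$ digits of $\beta_i$, so (S1) holds.

Suppose that the last bit of $\nu0$ and $\nu1$ is digit $g$ of $\beta_i$. Let $l$ consist of the preceding $g-1$ digits of $\beta_i$, followed by a one and then zeros. All arcs from $u_{i,l}$ to $Q$ have different signs under $\nu0$ and $\nu1$. They form a graph with $n-|Q|\le p2^b+1$ components, which proves (S2).

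For (S3), take $\lambda_i=\beta_i+\frac12$. At $(A_0,w_0)$ we get $y(u_{i,l})=\beta_i+\frac12-l$, and hence $\theta_\sigma(e)\nabla y(e)>0$ on every arc. These strict inequalities persist nearby. □

### What the readings determine

Fix a scheme and integers $M\ge 1$ and $1\le h\le k$. Put $K=k+1-h$.

Give every arc two variables, a capacity $c(e)$ and an auxiliary flow value $\xi(e)$. Write $\omega=(c,\xi)\in\mathcal E=\mathbf R^E\times\mathbf R^E$. Define a linear map $x_\sigma:\mathcal E\to H$ by

$$x_\sigma(\omega)=\partial\varphi,\qquad \varphi(e)=\begin{cases}\theta_\sigma(e)c(e)&\text{if }\theta_\sigma(e)\neq0,\\ \xi(e)&\text{if }\theta_\sigma(e)=0.\end{cases}$$

Let $\Phi_\sigma:\mathbf R^V\to\mathcal E$ be its adjoint, so that $\Phi_\sigma y\cdot\omega=y\cdot x_\sigma(\omega)$. The two coordinates of $\Phi_\sigma y$ at $e$ are

$$(\nabla y(e),0),\qquad(-\nabla y(e),0),\qquad(0,\nabla y(e)) \tag{2}$$

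for $\theta_\sigma(e)=1,-1,0$, respectively.

Let $\pi_j$ be the projection of $\mathcal E$ that sets the coordinates in layers $j+1,\dots,L$ to zero. For $\nu$ of length $j$, put $\Phi_\nu=\pi_j\Phi_\sigma$, where $\sigma$ is any extension of $\nu$. This is well defined by (S1). The map $\Phi_\nu$ annihilates $\mathbf 1$, and it is injective on $H$ because $E_0$ connects $V$.

For $f=f_c$, each form is a linear function of $\omega$. We identify it with an integer vector in $\mathcal E$ whose $\xi$-part is zero. Let $\mathcal W$ be the finite family of subspaces spanned by sets of forms. For $W\in\mathcal W$ and $\nu$ of length $j$, define

$$Y_\nu(W)=\{y\in H\mid\Phi_\nu y\in\pi_jW\},\qquad d_\nu(W)=\dim Y_\nu(W),\qquad R_j(W)=\dim\pi_jW .$$

Informally, $Y_\nu(W)$ consists of those $y$ for which the readings in $W$ determine $y\cdot x_\sigma(\omega)$ up to terms from later layers.

**Lemma 4.3** *Let $\nu$ have length $j$, and let $W\subseteq W'$ belong to $\mathcal W$.*

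*(a) $d_\nu(W)\le R_j(W)$ and $0\le d_\nu(W')-d_\nu(W)\le R_j(W')-R_j(W)$.*

*(b) If $j<L$, then $d_{\nu0}(W)$ and $d_{\nu1}(W)$ are at most $d_\nu(W)$, and*

$$d_{\nu0}(W)+d_{\nu1}(W)\le d_\nu(W)+\kappa+R_{j+1}(W)-R_j(W).$$

**Proof** By injectivity, $d_\nu(W)=\dim(\Phi_\nu H\cap\pi_jW)$. This gives (a).

Applying $\pi_j$ shows that $Y_{\nu0}(W)$ and $Y_{\nu1}(W)$ lie in $Y_\nu(W)$. If $Z$ denotes their intersection, then

$$d_{\nu0}(W)+d_{\nu1}(W)\le d_\nu(W)+\dim Z .$$

The map $\Phi_{\nu0}-\Phi_{\nu1}$ sends $Z$ into $\pi_{j+1}W\cap\ker\pi_j$, a space of dimension $R_{j+1}(W)-R_j(W)$. It remains to show that its kernel in $Z$ has dimension at most $\kappa$.

Let $y$ belong to this kernel. By (2), $\nabla y$ vanishes on the arcs of $E_{j+1}$ where $\theta_{\nu0}$ and $\theta_{\nu1}$ differ. It also vanishes on the arcs with $\theta_\nu(e)=0$, because $\Phi_\nu y\in\pi_jW$ has zero $\xi$-part. So $y$ is constant on each component of the graph in (S2). Such vectors form a subspace of $H$ of dimension at most $\kappa$. □

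### The hard instances

Choose $v_i\in U_i$, and let $G$ be the matrix with columns $\chi_{v_i}-\chi_s$. Then $A_0G=I$. For $A$ near $A_0$, put $P=G(AG)^{-1}A$. At $A=A_0$ we have $\|Px\|_1\le2\|x\|_1$ and $P(\chi_r-\chi_s)=0$.

We fix a rational pair $(A,w)$ so close to $(A_0,w_0)$ that (S3) applies, $AG$ is invertible, and

$$\|Px\|_1\le3\|x\|_1\quad(x\in\mathbf R^V),\qquad\|P(\chi_r-\chi_s)\|_1\le\frac1{2n}. \tag{3}$$

We also require the following for all $\nu$ and all $W\in\mathcal W$.

**(G)** If $d_\nu(W)\le k$, the rows of $A$ are linearly independent modulo $Y_\nu(W)+\mathbf R\mathbf 1$. If $d_\nu(W)\le k-1$, the same holds for the rows of $A$ together with $w$.

The spaces $Y_\nu(W)$ are finite in number and do not depend on $(A,w)$. Since $n=p+k+1$, each requirement fails only on a proper algebraic set. So a suitable rational pair exists.

**Lemma 4.4** *Let $\nu$ be a prefix of $\sigma$ of length $j$, let $W\in\mathcal W$, and let $Z=\{z\in\mathcal E\mid\pi_jz=z,\ z\perp W\}$.*

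*(a) If $d_\nu(W)\le k$, the map $z\mapsto Ax_\sigma(z)$ sends $Z$ onto $\mathbf R^p$.*

*(b) If $d_\nu(W)\le k-1$, there is an integer vector $z\in Z$ with $Ax_\sigma(z)=0$ and $w\cdot x_\sigma(z)\ne0$.*

**Proof** If (a) fails, there is $\lambda\ne0$ such that $y=A^\top\lambda$ satisfies $\Phi_\nu y\perp Z$. The space $Z$ is the orthogonal complement of $\pi_jW$ in $\pi_j\mathcal E$. Hence $\Phi_\nu y\in\pi_jW$, that is, $y\in Y_\nu(W)+\mathbf R\mathbf 1$. This contradicts (G).

For (b), apply the same argument to $A$ with the row $w$ appended. All data are rational, so $(0,\dots,0,1)$ has a rational preimage, which we scale to an integer vector. □

The map in (a) depends on $\sigma$ only through $\nu$. Whenever $d_\nu(W)\le k$, fix a rational right inverse $T_{\nu,W}:\mathbf R^p\to Z$ of it. Let $D$ be a positive common denominator of the entries of all the matrices $T_{\nu,W}A$.

Now let $N$ be a large integer and put $N_j=N^{L+1-j}$. Until the end of the proof of Lemma 4.8, constants in $\mathrm O(\cdot)$ may depend on everything fixed so far, but not on $N$ or on the algorithm. For $e\in E_j$, choose

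$$\xi(e)\in\{D^ji\mid0\le i<N_j\},\qquad c(e)\in\{D^j(24nN_j+i)\mid0\le i<N_j\},$$

where $i$ ranges over integers and all choices are uniform and independent. Let $\Omega\subseteq\mathcal E$ be the set of outcomes. The *instance $(\sigma,\omega)$* consists of $A$, $w$ and

$$f=f_c,\qquad x_0=Px_\sigma(\omega).$$

Note that $Ax_0=Ax_\sigma(\omega)$, and that this vector determines $x_0$.

**Lemma 4.5** *For large $N$, every such instance has $x_0\in\mathbf B(f)$ and $w^*=w\cdot x_\sigma(\omega)$.*

**Proof** We can write $x_\sigma(\omega)=24nN_0(n-2)(\chi_r-\chi_s)+x'$, where

$$\|x'\|_1\le4(n-2)N_0+\mathrm O(N_0/N)\le4nN_0 .$$

By (3), $\|x_0\|_1\le24nN_0$. Every nonempty proper subset $X$ of $V$ cuts an arc of $E_0$, so $f(X)\ge24nN_0\ge x_0(X)$. Since $x_0(V)=0$, we obtain $x_0\in\mathbf B(f)$.

We have $0\le\xi\le c$. By (S3) and Lemma 2.1, $x_\sigma(\omega)$ maximizes $(w+A^\top\lambda)\cdot x$ over $\mathbf B(f)$ for some $\lambda$. It satisfies the side constraints, so it is optimal. □

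### Shifting the capacities

Fix a deterministic $(M,h)$-algorithm. A *$j$-shift* is a vector $z=z(\omega)\in\mathcal E$ with the following properties:

- it depends only on the coordinates of $\omega$ in layers $j+1,\dots,L$;
- it satisfies $\pi_jz=z$;
- its entries are multiples of $D^j$ of size $\mathrm O(N_j/N)$.

Adding $z$ does not change the coordinates on which $z$ depends, so $\omega\mapsto\omega+z$ is injective. A coordinate in layer $i\le j$ ranges over $N_i\ge N_j$ consecutive multiples of $D^i$. Therefore

$$\Pr[\omega+z\notin\Omega]=\mathrm O(1/N). \tag{4}$$

A test is an affine function of $\omega$, so its sign is defined on all of $\mathcal E$.

**Lemma 4.6** *Fix $\sigma$ and $W\in\mathcal W$. Let $z$ be a $j$-shift that always satisfies $z\perp W$ and $Ax_\sigma(z)=0$. For the run on $(\sigma,\omega)$, each of the following events has probability $\mathrm O(1/N)$.*

*(a) Some test, made while all earlier readings lie in $W$, has different signs at $\omega$ and $\omega+z$.*

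*(b) All readings lie in $W$, the output is correct, and $w\cdot x_\sigma(z)\neq0$.*

**Proof** Neither event occurs when $z=0$. Partition the rest of $\Omega$ into the sets $\Omega\cap(\omega+\mathbf Zz)$, which we call strands. Every strand has a last point, for which $\omega+z\notin\Omega$. By (4), there are $\mathrm O(|\Omega|/N)$ strands. It suffices to show that each event contains $\mathrm O(1)$ points of each strand.

Along a strand, $x_0$ and the values of all forms in $W$ are constant. Until a reading outside $W$ is made, the runs on that strand can therefore branch only at tests. These partial runs contain at most $3^M$ different tests and at most $3^M$ different outputs.

An affine function changes sign between consecutive points of a strand at most twice, counting the step beyond the last point. So event (a) contains at most $2\cdot3^M$ points of the strand. If $w\cdot x_\sigma(z)\ne0$, Lemma 4.5 shows that the points of the strand have distinct optimal values. So event (b) contains at most $3^M$ of them. □

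Let $\nu$ be a prefix of $\sigma$. The *$\nu$-run* on $(\sigma,\omega)$ is the run of the algorithm interrupted as soon as the span $W$ of the requested readings satisfies $d_\nu(W)\ge K$. The reading that causes the interruption is left unanswered. If no reading does so, the $\nu$-run is the whole run. Let $W_\nu(\sigma,\omega)$ be the span of all readings requested in the $\nu$-run.

The next lemma says that this span carries almost no information about the bits after $\nu$.

**Lemma 4.7** *If $\sigma$ and $\sigma'$ both begin with $\nu$, then for every $W^+\in\mathcal W$,*

$$\Pr[W_\nu(\sigma,\omega)=W^+]=\Pr[W_\nu(\sigma',\omega)=W^+]+\mathrm O(1/N).$$

**Proof** Let $j$ be the length of $\nu$. The span of the readings *answered* in a $\nu$-run is a space $W\in\mathcal W$ with $d_\nu(W)\le K-1=k-h$. Fix such a $W$. Let $\Omega_\sigma$ be the set of $\omega$ for which the $\nu$-run on $(\sigma,\omega)$ has answered span $W$ and requested span $W^+$. By symmetry and the finiteness of $\mathcal W$, it suffices to prove

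$$\Pr[\Omega_\sigma]\le\Pr[\Omega_{\sigma'}]+\mathrm O(1/N). \tag{5}$$

Put $\delta=x_\sigma(\omega)-x_{\sigma'}(\omega)$. By (S1), $\delta$ depends only on layers $j+1,\dots,L$. Its entries are multiples of $D^{j+1}$ of size $\mathrm O(N_j/N)$. Hence, for every $W'\in\mathcal W$ with $d_\nu(W')\le k$, the vector $z_{W'}=T_{\nu,W'}A\delta$ is a $j$-shift. It satisfies

$$z_{W'}\perp W',\qquad Ax_\sigma(z_{W'})=Ax_{\sigma'}(z_{W'})=A\delta .$$

Let $\omega'=\omega+z_W$. Then $Ax_{\sigma'}(\omega')=Ax_\sigma(\omega)$. So $(\sigma',\omega')$ and $(\sigma,\omega)$ have the same starting point and give the same answers to readings in $W$.

We now treat the tests. For each $W'\supseteq W$ in $\mathcal W$ with $d_\nu(W')\le k$, the $j$-shift $z_W-z_{W'}$ satisfies the hypotheses of Lemma 4.6 for $\sigma$ and $W$. Discard the $\omega$ for which event (a) of that lemma occurs for some such $W'$. Discard also those with $\omega'\notin\Omega$. The discarded set has probability $\mathrm O(1/N)$.

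Take a remaining $\omega\in\Omega_\sigma$ and a test in its $\nu$-run. Let $W'$ be spanned by $W$ and the $h$ forms of this test. Lemma 4.3(a) gives $d_\nu(W')\le d_\nu(W)+h\le k$. Since $z_{W'}\perp W'$, the test has the same value at $\omega'$ as at $\omega+z_W-z_{W'}$. As $\omega$ was not discarded, its sign there equals its sign at $\omega$.

By induction on the operations, the $\nu$-run on $(\sigma',\omega')$ coincides with the $\nu$-run on $(\sigma,\omega)$. Thus $\omega'\in\Omega_{\sigma'}$. The map $\omega\mapsto\omega'$ is injective, and (5) follows. □

### Complexity

**Lemma 4.8** *Suppose that a scheme of length $L$ and defect $\kappa$ exists. If a randomized $(M,h)$-algorithm makes at most $q$ readings and is correct with probability at least $\rho$ on each of the instances above, for all large $N$, then*

$$q\ge\tfrac12\big((L+2)\rho K-L\kappa\big).$$

**Proof** Choose $\sigma\in\{0,1\}^L$ and $\omega\in\Omega$ uniformly and independently. By averaging, we may fix a deterministic algorithm that is correct with probability at least $\rho$ on this distribution.

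Let $\nu_j$ be the prefix of $\sigma$ of length $j$. Put

$$W_j=W_{\nu_j}(\sigma,\omega),\qquad \bar d_j=\mathbf E\,d_{\nu_j}(W_j),\qquad \bar R_j=\mathbf E\,R_j(W_j).$$

Since $d_{\nu_{j+1}}\le d_{\nu_j}$, the $\nu_j$-run ends no later than the $\nu_{j+1}$-run. Hence $W_0\subseteq\dots\subseteq W_L$.

We first bound $\bar d_j$ from below. Suppose that $d_\sigma(W)<K$. Then $d_\sigma(W)\le k-1$, so Lemma 4.4(b) applies with $\nu=\sigma$. The vector it provides, multiplied by $D^L$, is an $L$-shift. By Lemma 4.6(b), the probability of a correct output with final span $W$ is $\mathrm O(1/N)$. Consequently, with probability at least $\rho-\mathrm O(1/N)$, the final span $W$ satisfies $d_\sigma(W)\ge K$. In that case every $\nu_j$-run is interrupted. Therefore

$$\bar d_j\ge\rho K-\mathrm O(1/N)\qquad(0\le j\le L). \tag{6}$$

Next let $j<L$. By Lemma 4.7, given $\nu_j$, the distribution of $W_j$ depends on $\sigma_{j+1}$ only up to $\mathrm O(1/N)$. Using Lemma 4.3(b) and $R_{j+1}\ge R_j$, we get

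$$\begin{aligned}
\mathbf E\,d_{\nu_{j+1}}(W_j)&=\tfrac12\,\mathbf E\big[d_{\nu_j0}(W_j)+d_{\nu_j1}(W_j)\big]+\mathrm O(1/N)\\
&\le\tfrac12(\bar d_j+\kappa)+\mathbf E\,R_{j+1}(W_j)-\bar R_j+\mathrm O(1/N).
\end{aligned}$$

Lemma 4.3(a), applied to $W_j\subseteq W_{j+1}$, gives

$$\bar d_{j+1}\le\mathbf E\,d_{\nu_{j+1}}(W_j)+\bar R_{j+1}-\mathbf E\,R_{j+1}(W_j).$$

Combining the two inequalities yields

$$\bar d_{j+1}\le\tfrac12(\bar d_j+\kappa)+\bar R_{j+1}-\bar R_j+\mathrm O(1/N).$$

Sum over $j=0,\dots,L-1$ and add the inequality $\bar d_0\le\bar R_0$. Since $\bar R_L\le q$, we obtain

$$q\ \ge\ \bar d_L+\frac12\sum_{j=0}^{L-1}\bar d_j-\frac{L\kappa}2-\mathrm O(1/N).$$

Substitute (6) and let $N\to\infty$. □

We can now state the main result.

**Theorem 4.9** *Let $p,k\ge1$, $n=p+k+1$, $1\le h\le k$, $K=k+1-h$ and $0<\rho\le1$, and let $M$ be arbitrary. Consider the instances of Problem SSBP with these parameters in which $A,w,x_0$ are rational and $f$ is the cut function of an undirected network with integer capacities. If a randomized $(M,h)$-algorithm makes at most $q$ readings and returns $w^*$ with probability at least $\rho$ on each such instance, then $q$ satisfies (1).*

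**Proof** Lemmas 4.1 and 4.8 give $q\ge\rho(p+2)K/2$.

Put $b=\lfloor\log_2(\rho K/(2p))\rfloor$. The second bound is trivial if $b\le0$. Otherwise $p2^b\le\rho K/2\le k/2$. Lemma 4.2 then provides a scheme with $L=pb$ and $\kappa\le\rho K/2$, and Lemma 4.8 gives $q\ge\frac12L(\rho K-\kappa)\ge\rho pKb/4$. □

**Corollary 4.10** *Consider algorithms that solve Problem SSBP exactly with probability at least $2/3$. The following worst-case bounds hold, and the lower bounds hold already on the instances of Theorem 4.9.*

*(a) They need $\Omega(pk\log(2+k/p))$ calls if a call is an evaluation or a minimization as in Lemma 2.2(a). For $k\ge2$ the same holds when line searches as in Lemma 2.2(b) are also allowed.*

*(b) Let $1\le m<k$. If a call may also solve an instance of dimension $m$ with the same $f$, returning an optimal point of the oracle's choice, they need at least $(p+2)(k-m)/(3m)$ calls.*

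*(c) For fixed $p\ge1$, the optimal number of evaluations is $\Theta(n\log n)$. For cut functions of undirected networks with $p,k=\Omega(n)$, it is $\Theta(n^2)$.*

**Proof** By Lemma 2.2, an algorithm with a bounded number of calls is an $(M,h)$-algorithm for some $M$. Here $h=1$ or $h=2$ in (a), and $h=m+1$ in (b).

For $\rho=2/3$, the right-hand side of (1) is $\Omega(pK\log(2+K/p))$: use its first term when $K/p\le36$ and its second term otherwise. Since $K\ge k/2$ in (a), this proves (a). In (b) each call costs at most $m$ readings, and the first term of (1) gives the claim. Part (c) follows from (a) and Theorem 3.1. □

For fixed $k$, Theorem 4.9 is also optimal up to a constant within its own model. Clarkson's reweighting algorithm [3] solves a linear program with $k$ variables and $2^n$ inequalities in $\mathrm O(kn)$ expected rounds. Each round uses a sample of $\mathrm O(k^2)$ inequalities and only tests the others for violation. After reading the $n$ singleton values to bound the region, it needs $\mathrm O(k^3n)$ readings in expectation, together with exponentially many tests of order 1. A superlinear lower bound for line search itself must therefore charge for comparisons as well.

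For general submodular functions and growing $p\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed, a factor of order $p$ remains between Theorems 3.1 and 4.9.
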